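# On the Minimum Number of Samples for Polynomially Subsampled Fourier Matrices

Claude

*Autonomous unpublished manuscript*

***Abstract*—Haupt, Applebaum and Nowak studied the matrix formed by rows $f(1),\dots,f(m)$ of the Fourier matrix of prime order $p$, where $f$ is a polynomial of degree $d$. Their restricted isometry guarantees require $m>p^{1/d}$, and they asked how few samples can suffice. We answer this question for their family of matrices. Fix the sparsity $s\ge2$ and an isometry constant at most $1/2$, and let $p$ be large. Then the best polynomial needs $p^{2/(d(d+1))}$ samples, up to a factor polynomial in $d$, uniformly for $2\le d\le\log(p/s)$. The lower bound holds for every polynomial. The upper bound holds for at least half of them, and for an explicit one when $d$ is fixed. Uniformity in $d$ comes from a new proof of Vinogradov's mean value theorem with $O(d^2\log d)$ variables. It lowers the constant from $\exp(d^{3+o(1)})$ to $d^{O(d^2)}$, which is optimal up to the constant in the exponent.**

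## I. Introduction

Compressive sensing recovers a sparse vector from a small number of linear observations. Many of its guarantees rest on the following property.

**Definition 1** (Restricted Isometry Property)**.** *A matrix $A$ with $p$ columns satisfies RIP$(s,\delta)$ if*
$$(1-\delta)\|x\|_2^2\le\|Ax\|_2^2\le(1+\delta)\|x\|_2^2$$
*for every $x\in\mathbb C^p$ with at most $s$ nonzero entries.*

For example, RIP$(2s,\delta)$ with a small constant $\delta$ ensures that $\ell_1$ minimization recovers every $s$-sparse vector stably [2]. A random choice of $s\,(\log p)^{O(1)}$ rows of the $p\times p$ Fourier matrix has this property with high probability [3], [4].

Haupt, Applebaum and Nowak [1] replaced the random rows by the values of a polynomial. Let $p$ be prime, let $2\le d<p$, and write $e(x)=\exp(2\pi ix)$. A *sampling polynomial of degree $d$* is $f(n)=a_1n+\dots+a_dn^d$, with integer coefficients taken modulo $p$ and $a_d\not\equiv0$. It defines the matrix
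$$\{A_{f,m}\}_{n,k}=m^{-1/2}e\big(kf(n)/p\big),\qquad 1\le n\le m,\quad 0\le k<p.$$
It is shown in [1] that if $p^{1/(d-\epsilon)}\le m\le p$, then $A_{f,m}$ satisfies the RIP with $s$ of the order of a small power of $m$. The authors attribute the lower limit on $m$ to their analysis, and leave the minimum number of samples as an open question.

This paper determines that minimum within the polynomial family, for fixed sparsity and up to a factor polynomial in $d$. The correct exponent of $p$ is $1/D$, where throughout
$$D=d(d+1)/2.$$
For fixed $d$, this can be deduced from classical results on exponential sums. The main difficulty is to let $d$ grow with $p$, which is necessary if $m$ is to be smaller than every power of $p$. One must then control sums whose length is only a power of their degree. The earlier mean value estimates known to us are trivial for such sums.

Section II states the results, and Section III draws consequences for the design of samplers. Section IV discusses related work. The proofs are in the appendix. Logarithms are natural, and $c,C$ denote positive constants that are absolute unless a dependence is shown.

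## II. Main Results

The first result limits what any sampling polynomial can achieve.

**Theorem 1.** *Let $s\ge2$ and $2\le d\le\log(p/s)$. If $f$ is a sampling polynomial of degree $d$ and $A_{f,m}$ satisfies RIP$(s,1/2)$, then*
$$m\ge c\,s\,d\,(p/s)^{1/D}.$$

The second shows that the exponent $1/D$ is attained in every degree.

**Theorem 2.** *Let $s\ge2$, $\delta\in(0,1)$ and $2\le d<p$. If*
$$(s/\delta)^{C\log d}\,p^{1/D}\le m\le p,$$
*then $A_{f,m}$ satisfies RIP$(s,\delta)$ for at least half of the sampling polynomials of degree $d$.*

Fix $s\ge2$ and $\delta\le1/2$. Let $m^*(p,d)$ be the least $m$ for which some sampling polynomial of degree $d$ gives RIP$(s,\delta)$. For large $p$, the two theorems yield
$$c\,d\,p^{1/D}\le m^*(p,d)\le d^{\,C(s,\delta)}\,p^{1/D},\qquad 2\le d\le\log(p/s). \tag{1}$$

**Remark 1.** *The polynomial must be chosen well. For $f(n)=n^d$, RIP$(2,1/2)$ requires $m\ge\lfloor(p/16)^{1/d}\rfloor$; see Section V-B. So the condition in [1] is essentially necessary for a statement about all polynomials.*

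Theorem 2 rests on a mean value estimate. Let $J_{r,d}(m)$ be the number of solutions of
$$x_1^j+\dots+x_r^j=y_1^j+\dots+y_r^j\quad(1\le j\le d) \tag{2}$$
in integers $1\le x_i,y_i\le m$.

**Theorem 3.** *There is an absolute constant $C$ such that, for all integers $d\ge2$, $r\ge Cd^2\log d$ and $m\ge1$,*
$$J_{r,d}(m)\le d^{\,Cd^2}\,m^{2r-D}.$$
*Conversely, $J_{r,d}(m)\ge(2r)^{-d}(d/e^2)^D\,m^{2r-D}$ for all $r\ge1$ and $m\ge d$.*

Thus, for $Cd^2\log d\le r\le2^d$, the best constant is $d^{\Theta(d^2)}$.

Classical tools give sharper sampling results at the two ends of the range of degrees.

**Theorem 4.** *Let $s\ge2$ and $\delta\in(0,1)$.*

*(a) Let $2\le d<p$ and $h=\lceil p^{1/D}\rceil$. The polynomial*
$$f(n)=\sum_{j=1}^d h^{j(j-1)/2}\,n^j$$
*gives RIP$(s,\delta)$ whenever $(s/\delta)^{C(d)}p^{1/D}\le m\le p$.*

*(b) Let $d\ge3$, $p\ge p_0(d,\delta)$ and $s\le p^{c(d)}$. At least half of the sampling polynomials of degree $d$ give RIP$(s,\delta)$ with $m=\lceil C(d,\delta)\,s^{1+3/D}p^{1/D}\rceil$.*

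*(c) Let $p\ge p_0(s,\delta)$, $m=\lceil C(s/\delta)^2\log p\rceil$ and $C\sqrt m\le d<p$. At least half of the sampling polynomials of degree $d$ give RIP$(s,\delta)$.*

The lower bound in Theorem 1 is of order $s^{1-1/D}p^{1/D}$ for fixed $d$. In the range of part (b), its exponent of $s$ is therefore correct to within $4/D$.

Two limitations remain. For growing $d$ we give no explicit polynomial that achieves (1). Also, the factor $s^{O(\log d)}$ in Theorem 2 does not match Theorem 1 when $s$ grows.

## III. Applications

The receivers considered in [1] sample a spectrally sparse signal at times proportional to $f(n)\bmod p$. These times can be generated by $d$ cascaded modular accumulators, so the degree measures the size of the generator. Our results determine how large it must be for a given number of samples.

**Corollary 1.** *Fix $s\ge2$ and $\delta\le1/2$, and let $p\to\infty$. Let $d^*(p,m)$ be the least degree of a sampling polynomial for which $A_{f,m}$ satisfies RIP$(s,\delta)$. If $(\log p)^{C(s,\delta)}\le m\le p$, then $d^*(p,m)$ is of order $\sqrt{\log p/\log m}$. If $\log\log p=o(\log m)$ and $\log m=o(\log p)$, then*
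$$d^*(p,m)=(1+o(1))\sqrt{\frac{2\log p}{\log m}}.$$

Indeed, Theorem 1 forces either $d>\log(p/s)$ or $D\ge\log p/\log(m/c)$. Theorem 2 applies to every $2\le d\le\log p$ with $D\ge\log p/(\log m-C'(s,\delta)\log\log p)$.

By comparison, the condition in [1] requires $d>\log p/\log m$. A good polynomial needs only about the square root of that degree. The gain is visible already for quadratics: at fixed $s$ and $\delta$, the sampling times $n+\lceil p^{1/3}\rceil n^2$ work with $O(p^{1/3})$ samples, where [1] requires more than $p^{1/2}$. The proof of Theorem 2 bounds the inner products of distinct columns, so a candidate polynomial can be certified with one discrete Fourier transform.

The simulations in [1], run with $m\approx p/10$, found quadratic sampling as effective as random sampling. For the RIP, this does not persist under strong undersampling. If $d$ is fixed and $m\le p^{1-\epsilon}$, then for large $p$ Theorem 1 gives
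$$s\le Cm\,(m/p)^{1/(D-1)}.$$
Every polynomial of bounded degree thus loses a power of $p$ against random rows. Every quadratic has $s=O(m^{3/2}p^{-1/2})$.

## IV. Comparison with Other Works

Explicit sets of polylogarithmically many Fourier rows with nearly orthogonal columns are known [5], [6], and [7] gives another deterministic Fourier construction. These do not use the polynomial rule of [1]. Explicit matrices with RIP order beyond $\sqrt m$ appear in [6], [8], and we do not address that problem. The general lower bound $m\ge cs\log(p/s)$ is standard [9]. Theorem 1 exceeds it by a power of $p/s$ when $d$ is fixed.

For fixed degree, the sharp exponents in Vinogradov's mean value theorem are due to Bourgain, Demeter and Guth [10] and to Wooley [11]. They need fewer variables than Theorem 3, but they do not track the dependence of the constants on $d$.

The closest predecessors of Theorem 3 are the explicit estimates of Stechkin [12], Wooley [13], Ford [14], Arkhipov, Chubarikov and Karatsuba [15], and Steiner [16]. For example, [14, Theorem 3] has a constant of the form $d^{O(d^3)}$. As far as we know, every earlier estimate that saves a factor $m^{cd^2}$ has a constant of size at least $\exp(c'd^3)$. Such estimates are trivial unless $m$ is exponential in $d$. In Corollary 1 they would reach only $m\ge\exp(c(\log p)^{1/3})$, whereas Theorem 3 reaches polylogarithmic $m$.

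Our proof of Theorem 3 counts the essentially different polynomials that have a large exponential sum. Counting boxes of coefficients in this way goes back to Vinogradov. The new step shows that a suitably weighted count barely grows when the interval of summation is doubled. It is related in spirit to Pisot's argument that a rigid sequence lying close to the integers is determined by its first terms [17]. Comparing local $L^2$ energies across scales is also central to the high–low method [18].

The remaining ingredients are standard. Theorem 1 uses Dirichlet's pigeonhole argument, one case of Theorem 2 uses Newton's identities, and Theorem 4(c) uses Riesz products as in [19].

## V. Appendix

### A. Helpful Lemmata

For a real polynomial $P$, put
$$W_m(P)=\frac1m\sum_{n=1}^m e(P(n)).$$
We identify $\alpha\in\mathbb T^d=(\mathbb R/\mathbb Z)^d$ with $\sum_{j=1}^d\alpha_jx^j$, so that $\int_{\mathbb T^d}|W_m|^{2r}=m^{-2r}J_{r,d}(m)$. For real $x$, let $\|x\|$ be the distance to the nearest integer.

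The Gram matrix of $A_{f,m}$ has entries $W_m((k'-k)f/p)$. As in [1], Geršgorin's theorem gives the following.

**Lemma 1** (Geršgorin)**.** *If $\sum_{k\in S}|W_m(kf/p)|\le\delta$ for every set $S$ of at most $s-1$ nonzero residues, then $A_{f,m}$ satisfies RIP$(s,\delta)$.*

The next two inequalities are classical; see [20].

**Lemma 2** (Bernstein, Remez)**.** *Let $R$ be a real polynomial of degree at most $t$, and let $U$ be a closed interval. For $z\in\mathbb C$,*
$$|R(z)|\le\exp\!\Big(2t\sqrt{\operatorname{dist}(z,U)/|U|}\Big)\max_U|R|.$$
*For $F\subset U$ of positive measure, $\max_U|R|\le(4|U|/|F|)^t\sup_F|R|$.*

We also use a much weakened form of the explicit asymptotic formula in [15, Theorem 3.9]. It is needed only when $\log m\ge d^{\log d}$.

**Lemma 3** (Arkhipov, Chubarikov, Karatsuba)**.** *There is an absolute constant $C_0$ with the following property. For integers $d\ge3$ and $r\ge C_0d^2\log d$, there is a number $\mathfrak C(r,d)$ such that, for all $m\ge1$,*
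$$\big|m^{D-2r}J_{r,d}(m)-\mathfrak C(r,d)\big|\le\exp(r^{C_0})\,m^{-1/r^{C_0}}.$$

The last three lemmata are used only for Theorem 4. The first is [21, Proposition 4.3], written in the monomial basis.

**Lemma 4** (Weyl)**.** *There is $\gamma=\gamma(d)\ge1$ such that, if $0<\lambda<1/2$ and $|W_m(\alpha)|\ge\lambda$, then some integer $1\le t\le\lambda^{-\gamma}$ satisfies $\|t\alpha_j\|\le\lambda^{-\gamma}m^{-j}$ for all $j$.*

For a rational point $\xi\in\mathbb T^d$ with common denominator $t$, put $\sigma(\xi)=W_t(\xi)$. For $\beta\in\mathbb R^d$, put $\phi(\beta)=\int_0^1e(\sum_j\beta_jx^j)\,dx$.

**Lemma 5** (Major arcs)**.** *If $\alpha_j=\xi_j+\beta_jm^{-j}$ for all $j$, then*
$$W_m(\alpha)=\sigma(\xi)\phi(\beta)+O_d\big(t(1+\|\beta\|_1)/m\big).$$
*For $d\ge3$, both $\sum_\xi|\sigma(\xi)|^{D+4}$ and $\int_{\mathbb R^d}|\phi|^{D+4}$ are finite.*

The approximation is [22, Theorem 7.2]. The series has convergence exponent $D+2$, by a theorem of Hua, and the integral has convergence exponent $D+1$; see [15, Chapters 1 and 2].

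**Lemma 6** (Borwein, Erdélyi, Kós [23])**.** *A nonzero polynomial of degree at most $m$ with coefficients in $\{-1,0,1\}$ vanishes at $1$ to order at most $C\sqrt m$.*

### B. Proof of Theorem 1

Suppose that $S$ is a set of $s$ residues such that
$$\|kf(n)/p\|\le1/16\qquad(k\in S,\ 1\le n\le H). \tag{3}$$
Its indicator vector satisfies
$$\|A_{f,m}1_S\|_2^2\ge s^2\cos^2(\pi/8)\,\frac{\min(H,m)}{m}.$$
The RIP bounds the left side by $3s/2$, and $\cos^2(\pi/8)>3/4$. Hence $s\min(H,m)<2m$. Since $s\ge2$, this forces $H<m$ and
$$m\ge sH/2. \tag{4}$$
Taking $S=\{0,1\}$ and $f(n)=n^d$ proves Remark 1.

Let $b_1,\dots,b_t$ be integers, and let $M_1,\dots,M_t$ be positive integers with $\prod_jM_j\le p/s$. Divide $\mathbb T^t$ into boxes with sides $1/M_j$. Some box contains the point $(kb_j/p)_j$ for at least $s$ residues $k$. Subtracting one of these residues from all of them gives $s$ residues with $\|kb_j/p\|\le1/M_j$ for every $j$.

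First take $b_j=f(j)$ and $M_j=16$. This gives (3) with $H=\lfloor\log_{16}(p/s)\rfloor$. Together with the rank bound $m\ge s$, it yields
$$m\ge cs\log(p/s). \tag{5}$$

Next write $f(n)=\sum_{j=1}^db_j\binom nj$ with integers $b_j$. For $H\ge d$, take $M_j=2^{j+4}\binom Hj$. Then $\sum_j\binom nj/M_j\le1/16$ for $1\le n\le H$. So (3) holds for some $S$ provided that $\prod_jM_j\le p/s$.

The inequalities $j!\ge(j/e)^j$ and $j\log(d/j)\le d-j$ give
$$\prod_{j=1}^dj!\ge(d/e^2)^D. \tag{6}$$
Therefore $\prod_jM_j\le\prod_j(32H)^j/j!\le(240H/d)^D$.

Put $X=(p/s)^{1/D}$. If $X\ge240$, take $H=d\lfloor X/240\rfloor$ and apply (4). If $X<240$, then $dX\le240\log(p/s)$, and (5) suffices. ∎

### C. Proof of Theorem 2

We use Theorem 3, which is proved independently below. Put $\lambda=\delta/s<1/2$, and draw $a_1,\dots,a_d$ independently and uniformly modulo $p$. By Lemma 1, it is enough to prove
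$$\Pr\Big(\max_{k\ne0}|W_m(kf/p)|>\lambda\Big)\le\frac14, \tag{7}$$
because conditioning on $a_d\not\equiv0$ at most doubles this probability. For $k\ne0$, orthogonality shows that $m^{2r}\,\mathbb E|W_m(kf/p)|^{2r}$ is the number of solutions of (2) modulo $p$.

Let $r=O(d^2\log d)$ be the least integer allowed in Theorem 3. Put $m_0=\lceil\lambda^{-C'\log d}p^{1/D}\rceil$, where the absolute constant $C'$ is so large that
$$p\,\lambda^{-2r}d^{\,Cd^2}m_0^{-D}\le1/4.$$
The hypothesis of the theorem ensures that $m\ge m_0$.

Suppose first that $r(2m_0)^d\le p$. Divide $\{1,\dots,m\}$ into consecutive blocks with lengths between $m_0$ and $2m_0$. The system (2) modulo $p$ is translation invariant. After a block is translated to start at $1$, its congruences are equalities. Theorem 3 and convexity now give
$$\mathbb E|W_m(kf/p)|^{2r}\le d^{\,Cd^2}m_0^{-D}.$$
Markov's inequality and a union bound prove (7).

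Suppose instead that $r(2m_0)^d>p$. Since $r^{1/d}=O(1)$ and $1/D\le2/(3d)$, we obtain $p^{1/d}\le\lambda^{-C''\log d}$. The hypothesis then ensures that $m\ge2d\lambda^{-2}p^{1/d}$.

Consider (2) modulo $p$ with $d$ variables on each side. As $d<p$ and $m\le p$, Newton's identities show that the $y_i$ are a permutation of the $x_i$. Hence $\mathbb E|W_m(kf/p)|^{2d}\le(d/m)^d$. The probability in (7) is at most $p\,(d/(\lambda^2m))^d\le1/4$. ∎

### D. Proof of Theorem 3

For the lower bound, note that (2) is equivalent to the same system with $\binom xj$ in place of $x^j$. The sum $\sum_i\binom{x_i}j$ takes at most $2rm^j/j!$ values. The Cauchy–Schwarz inequality and (6) give the claim.

For bounded $d$ the upper bound is known, since $J_{r,d}(m)\le C(d)m^{2r-D}$ for $r>D$ [10]. We may therefore assume that $d$ exceeds a large absolute constant. Put
$$\ell=\log d,\qquad\theta=\frac{\ell}{\ell+1},\qquad\Lambda=d^{51}.$$
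Let $K$ and $L$ be the powers of two with
$$d^2/\ell^2\le K<2d^2/\ell^2,\qquad d^{75}\le L<2d^{75}.$$

The plan is to divide an interval into $K$ cells. Two polynomials that nearly agree on one half of the interval can drift apart only at a cell where one of their exponential sums behaves irregularly. Each such cell allows $e^{O(\ell^2)}$ continuations. Each also lowers an energy, and a power of that energy pays for the continuations.

*1) Polynomials on short intervals.*

**Lemma 7.** *Let $R$ be a real polynomial of degree less than $d$. Let $U$ be a closed interval of length at least $1/2$, and put $M=\max_U|R|$.*

*(i) We have $|R(z)|\le d^{23}M$ for all complex $z$ within distance $64/K$ of $U$. For $y\in U$, the expansion $R(y+x/K)=\sum_jc_jx^j$ satisfies $|c_j|\le d^{23}M\,64^{-j}$.*

*(ii) Suppose that $M\ge\Lambda$ and that the maximum is attained in a closed interval $B\subset U$ of length $1/K$. Then $|K\int_Be(Q)|\le1/3$ for every real antiderivative $Q$ of $R$.*

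*Proof.* Part (i) follows from Lemma 2, because $2d\sqrt{128/K}\le23\ell$, and from Cauchy's estimates.

For (ii), choose $y\in B$ with $|R(y)|=M$. Let $R_t$ be the Taylor polynomial of $R$ at $y$ of degree $t=\lceil\log_4(4d^{23})\rceil$. By (i), on $B$ we have
$$|R-R_t|\le d^{23}M\,64^{-t}\le\tfrac14M\,16^{-t}.$$
If $|R|<\frac12M16^{-t}$ held on a quarter of $B$, the Remez inequality would give $M=|R_t(y)|\le\frac34M$. Since $16^t\le256d^{46}$, it follows that $|R|\ge Md^{-47}$ outside a quarter of $B$.

Up to finitely many points, the part of $B$ where $|R|\ge Md^{-47}$ splits into at most $3d$ intervals on which $R$ is monotone. By the first derivative test, the integral of $e(Q)$ over each has modulus at most $d^{47}/M$. Hence
$$\Big|K\int_Be(Q)\Big|\le\frac14+\frac{3Kd^{48}}{\Lambda}\le\frac13.\qquad∎$$

*2) An energy.* From now on we view $\mathbb T^d$ as the real polynomials of degree at most $d$, modulo constants and polynomials with integer coefficients. Integer translations of the variable act on this group.

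Let $I=(a,a+N]$, where $a\in\mathbb Z$ and $N=2^\nu$. For a subinterval $B$, write $\langle g\rangle_B$ for the mean of $g$ over the integers in $B$, and put $\|g\|_B^2=\langle|g|^2\rangle_B$.

Given $P$, let $u=e(P)$ and $W=\langle u\rangle_I$. For $0\le j\le\nu$, divide $I$ into $2^j$ equal intervals, called generation $j$. Let $u_j$ be obtained by averaging $u$ over each of them. The differences $\Delta_j=u_j-u_{j-1}$ are orthogonal to each other and to constants, and $u=W+\sum_{j=1}^\nu\Delta_j$. Define
$$V_I(P)=\sum_{j=1}^\nu\theta^j\|\Delta_j\|_I^2,\qquad E_I(P)=|W|^2+V_I(P).$$
Then $0<E_I\le1$. Changing the representative of $P$ multiplies $u$, on the integers, by a constant of modulus one. So these quantities depend only on the class of $P$.

Passing to a half $I'$ of $I$ shifts the generations by one. Summing over the two halves gives
$$\frac12\sum_{I'}E_{I'}(P)=|W|^2+\frac{V_I(P)}\theta=E_I(P)+\frac{V_I(P)}\ell. \tag{8}$$

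*3) Good and bad cells.* Assume that $N\ge8L$, and divide $I$ into $K$ equal *cells*. Call a function $g$ on a cell *admissible* if $|g|\le1$ and $|g(x)-g(y)|\le L|x-y|/N$. For a cell $B$, put
$$\eta_B=\sup_{g\text{ admissible}}\big|\langle(u-W)g\rangle_B\big|.$$
The cell is *good* for $P$ if $\eta_B<|W|/4$, and *bad* otherwise. Let $b(P)$ be the number of bad cells.

**Lemma 8.** *There is an absolute constant $C_1$ such that $b(P)\le C_1K\,V_I(P)/E_I(P)$.*

*Proof.* Let $j_0=\log_2L$ and $v=\sum_{j=1}^{j_0}\Delta_j$. For $j>j_0$, the function $\Delta_j$ has mean zero on each interval of generation $j-1$. Such an interval lies in a single cell, and an admissible $g$ varies on it by at most $2^{j_0+1-j}$. Thus
$$\eta_B\le\|v\|_B+\sum_{j>j_0}2^{j_0+1-j}\|\Delta_j\|_B.$$
We have $\|v\|_I^2\le\theta^{-j_0}V_I$ and $\|\Delta_j\|_I^2\le\theta^{-j}V_I$. By Minkowski's inequality,
$$\Big(\frac1K\sum_B\eta_B^2\Big)^{1/2}\le\theta^{-j_0/2}V_I^{1/2}\Big(1+\sum_{i\ge1}2^{1-i}\theta^{-i/2}\Big).$$
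The right side is $O(V_I^{1/2})$, because $\theta^{-1}\le2$ and $\theta^{-j_0}\le e^{j_0/\ell}=O(1)$. Therefore $b(P)|W|^2\le CKV_I$. Adding the trivial inequality $b(P)V_I\le KV_I$ proves the lemma. ∎

*4) Counting continuations.* Define a distance on $\mathbb T^d$ by
$$\rho_I(P,\tilde P)=\min\Big\{|I|\max_{\bar I}|Q'|:\ Q\text{ represents }P-\tilde P\Big\}.$$
A family is *$I$-separated* if its distinct members are at distance greater than $\Lambda$.

**Lemma 9.** *Let $N\ge8L$, and let $I'$ be a half of $I$. Let $\mathcal G$ be an $I$-separated family whose members all satisfy $\rho_{I'}(P,P_0)\le\Lambda$ for a common $P_0$. For each set $Z$ of cells, at most $\exp(C_2\ell^2|Z|)$ members of $\mathcal G$ have $Z$ as their set of bad cells. Here $C_2$ is absolute.*

*Proof.* Discard the members whose set of bad cells is not $Z$. For each remaining $P$, choose a representative $Q_P$ of $P-P_0$ that attains $\rho_{I'}(P,P_0)$, and put $R_P(x)=NQ_P'(a+Nx)$. We identify subintervals of $I$ with their closed images in $[0,1]$. Then $|R_P|\le2\Lambda$ on $I'$.

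Put $U_{-1}=U_0=I'$. Adjoin adjacent cells one at a time to obtain intervals $U_1\subset\dots\subset U_{K/2}=[0,1]$. Starting from the trivial partition of $\mathcal G$, we refine it in stages $i=0,\dots,K/2$. After stage $i$, any two members of the same part will satisfy
$$|R_P-R_{\tilde P}|\le\Lambda\quad\text{on }U_i. \tag{9}$$

At the start of stage $i$, differences within a part are at most $4\Lambda$ on $U_{i-1}$. By Lemma 7(i),
$$|R_P-R_{\tilde P}|\le4d^{74}\quad\text{on }U_i. \tag{10}$$

We split the parts once for each cell $B\in Z$ that is new at this stage. At stage $0$, all cells of $U_0$ count as new. To split a part, fix a member $P_1$ of it and an endpoint $y$ of $B$, and write
$$(R_P-R_{P_1})(y+x/K)=\sum_jc_j(P)x^j.$$
By (10) and Lemma 7(i), $|c_j(P)|\le4d^{97}64^{-j}$. Choose $t=O(\ell)$ so that these bounds sum to at most $1$ over $j>t$. Split the part according to the integers $\lfloor c_j(P)\rfloor$ for $0\le j\le t$. This creates at most $d^{O(t)}\le\exp(C_2\ell^2)$ pieces. Within each piece, differences are at most $t+3\le\Lambda$ on $B$.

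We claim that (9) now holds. Otherwise, two members of one part satisfy $\max_{U_i}|R_P-R_{\tilde P}|>\Lambda$. Their difference is at most $\Lambda$ on every cell of $Z$ in $U_i$. So the maximum is attained in a cell $B\subset U_i$ that is good for both.

Let $u,\tilde u$ be their exponentials, and let $W,\tilde W$ be the means of these over $I$. By symmetry, assume that $|W|\ge|\tilde W|$. Put $g=e(Q_P-Q_{\tilde P})$. On the integers, $u$ equals $\tilde ug$ up to a constant of modulus one. By (10), $g$ is admissible on $B$. By Lemma 7(ii) and comparison of the sum with the integral,
$$|\langle g\rangle_B|\le\frac13+\frac LN\le\frac12.$$
Apply the goodness of $B$ for $P$ with the test function $1$, and for $\tilde P$ with the test function $g$. This gives
$$\tfrac34|W|<|\langle u\rangle_B|=|\langle\tilde ug\rangle_B|<|\tilde W|\,|\langle g\rangle_B|+\tfrac14|\tilde W|\le\tfrac34|\tilde W|,$$
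a contradiction. Hence (9) holds.

After the last stage, members of the same part are within $\rho_I$-distance $\Lambda$. Since $\mathcal G$ is $I$-separated, each part has one member. There were $|Z|$ rounds of splitting, and the bound follows. ∎

Put $C_3=C_2+3$ and $\epsilon=e^{-\ell^2}$. Summing Lemma 9 over all $Z$, and using $K\le e^{2\ell}$, we obtain
$$\sum_{P\in\mathcal G}e^{-C_3\ell^2b(P)}\le\big(1+e^{-3\ell^2}\big)^K\le e^{\epsilon}. \tag{11}$$

*5) Doubling the interval.* Let $q$ be the least integer that is at least $2C_1C_3\ell^3K$ and at least $C_0d^2\ell$. Then $q=O(d^2\log d)$. Define
$$\Sigma_\nu=\sup_{\mathcal F}\sum_{P\in\mathcal F}E_I(P)^q,$$
where $\mathcal F$ ranges over the $I$-separated families and $|I|=N=2^\nu$. By translation invariance, this does not depend on the position of $I$.

For $I=(0,N]$, a cube of coefficients with side $1/(d^2N^d)$ has $\rho_I$-diameter at most $1$. So a separated family has at most $(d^2N^d)^d$ members. In particular, $\Sigma_\nu\le d^{O(d^2)}$ when $N<8L$.

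Now let $N\ge8L$. By convexity, (8), the inequality $\log(1+x)\ge x/2$ on $[0,1]$, and Lemma 8,
$$\frac12\sum_{I'}E_{I'}(P)^q\ge E_I(P)^q\exp\Big(\frac{qV_I(P)}{2\ell E_I(P)}\Big)\ge E_I(P)^q\,e^{C_3\ell^2b(P)}.$$
For an $I$-separated family $\mathcal F$, it follows that
$$\sum_{P\in\mathcal F}E_I(P)^q\le\frac12\sum_{I'}\sum_{P\in\mathcal F}E_{I'}(P)^q\,e^{-C_3\ell^2b(P)}. \tag{12}$$

Fix a half $I'$. Choose $P_0\in\mathcal F$ with the largest value of $E_{I'}$, and remove all members within $\rho_{I'}$-distance $\Lambda$ of $P_0$. By (11), the removed members contribute at most $e^\epsilon E_{I'}(P_0)^q$ to the inner sum in (12). Repeat until $\mathcal F$ is exhausted. The chosen centers are $I'$-separated, so the inner sum is at most $e^\epsilon\Sigma_{\nu-1}$.

Thus $\Sigma_\nu\le e^\epsilon\Sigma_{\nu-1}$, and for every $\nu$,
$$\Sigma_\nu\le d^{O(d^2)}e^{\epsilon\nu}. \tag{13}$$

*6) From counts to moments.* Take $I=(0,N]$. If $Q=\sum_j\beta_jx^j$ satisfies $N\max_{\bar I}|Q'|\le\Lambda$, then Lemma 2 bounds $NQ'(Nz)$ by $e^{2d}\Lambda$ on the unit circle. Hence $|\beta_j|\le e^{2d}\Lambda N^{-j}$ for $j\ge1$. A ball of radius $\Lambda$ therefore has measure at most $d^{O(d^2)}N^{-D}$.

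Since $E_I\ge|W_N|^2$, a maximal separated subset of $\{|W_N|\ge\lambda\}$ has at most $\Sigma_\nu\lambda^{-2q}$ members. The balls of radius $\Lambda$ about them cover this set. By (13),
$$\operatorname{meas}\{|W_N|\ge\lambda\}\le d^{O(d^2)}e^{\epsilon\nu}\lambda^{-2q}N^{-D}.$$
Put $r_0=2q$, and integrate against $4q\lambda^{4q-1}\,d\lambda$ on $[0,1]$. This gives
$$J_{r_0,d}(N)\le d^{O(d^2)}e^{\epsilon\nu}N^{2r_0-D}.$$

For general $m$, take the power of two with $m\le N<2m$, and use $J_{r_0,d}(m)\le J_{r_0,d}(N)$. The loss is at most $4^{r_0}=d^{O(d^2)}$. For $m\le m_1:=\lceil e^{1/\epsilon}\rceil$ we have $e^{\epsilon\nu}=O(1)$, and so
$$m^{D-2r_0}J_{r_0,d}(m)\le d^{O(d^2)}. \tag{14}$$

Finally, $\log m_1\ge d^{\log d}\ge r_0^{2C_0}$ because $d$ is large. So the error in Lemma 3 is at most $1$ for all $m\ge m_1$. For such $m$, the left side of (14) differs by at most $2$ from its value at $m_1$. Hence (14) holds for every $m$. Since $|W_m|\le1$, the bound extends to every $r\ge r_0$. ∎

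### E. Proof of Theorem 4

Put $\lambda=\delta/s$, and let $\gamma$ be as in Lemma 4.

*Part (a).* Write $a_j=h^{j(j-1)/2}$ for $1\le j\le d+1$. Then $a_1=1$, $a_{j+1}=h^ja_j$ and $a_{d+1}=h^D\ge p$. Also $h<p$, so $a_d\not\equiv0$. Take $C(d)=\gamma+3$, which gives $m\ge4\lambda^{-\gamma}h$.

Suppose that $|W_m(kf/p)|\ge\lambda$ for some $k\not\equiv0$. Lemma 4 provides $1\le t<p$ with $\|tka_j/p\|\le h^{-j}/4$ for $1\le j\le d$. Let $x\in[-1/2,1/2]$ be congruent to $tk/p$ modulo $1$, so that $|x|\ge1/p$.

If $|a_jx|\le1/2$, then $|a_jx|=\|a_jx\|\le h^{-j}/4$, and hence $|a_{j+1}x|\le1/4$. Induction from $j=1$ gives $p|x|\le1/4$, a contradiction. Lemma 1 now applies.

*Part (b).* Put $\kappa=D+4$ and $\lambda_0=m^{-1/(10\gamma)}$. If $|W_m(\alpha)|\ge\lambda_0$, Lemma 4 lets us write $\alpha_j=\xi_j+\beta_jm^{-j}$, where the denominator of $\xi$ and every $|\beta_j|$ are at most $m^{1/10}$. The error in Lemma 5 is then $O_d(m^{-4/5})$. So $|W_m(\alpha)|\le2|\sigma(\xi)\phi(\beta)|$ for large $p$. The convergence statements in Lemma 5 give
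$$\int_{|W_m|\ge\lambda_0}|W_m|^\kappa\le C(d)\,m^{-D}.$$

We have $(d+1)/D\le2/3$. For small $c(d)$ and large $p$, it follows that $m^{d+1}\le p$ and $2s\lambda_0\le\delta/2$. In particular, $W_m$ varies by $O_d(1/m)$ on each cube of side $1/p$.

Draw the coefficients of $f$ uniformly. For $k\ne0$, the point $kf/p$ is uniform on the grid of mesh $1/p$. Comparing each grid point with its cube gives
$$\mathbb E\sum_{\substack{k\ne0\\|W_m(kf/p)|\ge2\lambda_0}}|W_m(kf/p)|^\kappa\le C'(d)\,p\,m^{-D}.$$
For at least half of the sampling polynomials, the sum is at most four times this bound. For these, Hölder's inequality bounds each sum in Lemma 1 by
$$2s\lambda_0+\big(4C'(d)\,s^{\kappa-1}p\,m^{-D}\big)^{1/\kappa}.$$
Since $\kappa-1=D+3$, this is at most $\delta$ when $C(d,\delta)$ is large.

*Part (c).* Draw the coefficients of $f$ uniformly, and add an independent uniform constant term modulo $p$. This does not change $|W_m(kf/p)|$.

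Let $(c_n)\in\{-1,0,1\}^m$ be nonzero. By Lemma 6, the integer $\sum_nc_nn^j$ is nonzero for some $0\le j\le C\sqrt m\le d$. Its modulus is at most $m^{j+1}$, which is less than $p$ for large $p$. Therefore $\mathbb E\,e(k\sum_nc_nf(n)/p)=0$ for every $k\ne0$.

Fix $k\ne0$ and $\omega\in\{\pm1,\pm i\}$, and put $X_n=\operatorname{Re}(\omega\,e(kf(n)/p))$. We have just shown that every nonempty product of distinct $X_n$ has mean zero. For $\tau>0$,
$$\mathbb E\exp\Big(\tau\sum_nX_n\Big)\le\mathbb E\prod_n(\cosh\tau+X_n\sinh\tau)=\cosh^m\tau\le e^{m\tau^2/2}.$$
Hence $\Pr(\sum_nX_n\ge\lambda m/2)\le e^{-\lambda^2m/8}$. A union bound over $\omega$ and $k$ shows that the probability in (7) is at most $4pe^{-\lambda^2m/8}\le1/4$. As in Section V-C, this completes the proof. ∎
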